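# A Short Proof of the Orthogonal Causal Calibration Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibrating a predictor of heterogeneous causal effects usually requires estimating nuisance functions. Whitehouse, Jung, Syrgkanis, Wilder and Wu showed that, for orthogonal losses, the true $L^2$ calibration error is controlled by the calibration error under the estimated nuisances plus a second-order remainder. We give a shorter proof of both forms of their theorem, with the same constants and no added hypotheses. For universally orthogonal losses, it consists of Taylor's formula and the triangle inequality. For conditionally orthogonal losses, one pointwise comparison of scores is added. The argument works in every $L^p$, and it also gives a bound for quantiles under treatment that needs no density bounds.

## 1 Introduction

Predictions of heterogeneous causal effects are used to decide who is treated, so their numerical values matter. If a model predicts that a training program will raise some workers' earnings by five percent, the average gain among those workers should be five percent. A model with this property at every predicted value is *calibrated*.

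No worker is observed both with and without training. To calibrate such a model, one first estimates nuisance functions, such as the propensity score, and then calibrates as if those estimates were correct. The main theorem of Whitehouse, Jung, Syrgkanis, Wilder and Wu [10] justifies this for general orthogonal losses. It is their Informal Theorem 1, made precise in their Theorems 3.3 and 4.5.

Their proof of the harder form, Theorem 4.5, constructs the ideal recalibration of the model twice: once under the true nuisances and once under the estimated ones. One lemma bounds the distance between these two minimizers, and another bounds the distance from the model to the second. The lemmas are then combined by expanding in the prediction, splitting the squared calibration error into cross terms, applying Cauchy–Schwarz to each, and dividing by the error. Can the two calibration errors be compared directly instead?

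### 1.1 Our Contributions

We show that they can. Write $\theta$ for the model, $g_0$ for the true nuisances and $g$ for their estimate.

**Informal Theorem 1** (due to [10] for $p=2$). *For every $1\le p\le\infty$,*
$$
\mathrm{Cal}_p(\theta,g_0)\le\kappa\Big(\tfrac12\,\mathrm{err}_p+\mathrm{Cal}_p(\theta,g)\Big),
$$
*where $\mathrm{err}_p$ is a second-order nuisance error. Here $\kappa=1$ for universally orthogonal losses, and $\kappa=\beta/\alpha$ for conditionally orthogonal losses with curvature in $[\alpha,\beta]$.*

1. In Section 3 we treat universally orthogonal losses. A calibration error is the norm of a conditional score, and changing the nuisance moves that score by a Taylor remainder. The triangle inequality finishes the proof.

2. In Section 4 we treat conditionally orthogonal losses, where the main simplification lies. On a level set of $\theta$, let $S_0$ and $S_1$ be the mean scores under the true and estimated nuisances, and let $\gamma$ be the zero of $S_0$. Both scores have slopes in $[\alpha,\beta]$, so
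$$
|S_0(\theta)|\le\beta\,|\theta-\gamma|\le\frac\beta\alpha\,|S_1(\theta)-S_1(\gamma)|.
$$
The term $S_1(\gamma)$ is again a Taylor remainder, and taking norms gives the theorem. The second minimizer, the two lemmas about it and the Cauchy–Schwarz step are not needed.

Nothing here uses an inner product, so we obtain the $L^p$ versions of the two bounds, an extension proposed in the conclusion of [10]. We also show that $\beta/\alpha$ is optimal and derive the sample splitting guarantees. Appendix A contains the complete proof of the main theorem and uses no result of [10].

### 1.2 Related Work

**Calibration:** The framework and the $L^2$ statements are those of [10]. The notion of calibration used there is related to that of Noarov and Roth [5]. Earlier, van der Laan, Ulloa-Pérez, Carone and Luedtke [9] proved a two-term bound for isotonic calibration of conditional average treatment effects. Later work treats general losses without nuisances [7] and doubly robust Bellman targets [8]. The only previous proof of the general theorem that we know is the one in [10].

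**Double/debiased Machine Learning:** Removing the linear term of a nuisance expansion by orthogonality is standard [1, 2]. Universal orthogonality is due to Foster and Syrgkanis [2], and the idea of expanding at $\gamma$ comes from [10]. The chain above is the familiar comparison of residual and error through a condition number. Its closest relative in this literature is the fast-rate analysis of [2], which also uses curvature under the estimated nuisance to compare a predictor with the true minimizer, though for excess risk. Our contribution is to make this comparison between scores, on each level set.

## 2 Calibration Error with Nuisances

Let $Z$ be an observation containing covariates $X$. Let $\ell(v,g;Z)$ be the loss of a prediction $v\in\mathbb R$ under a nuisance $g\in\mathcal G$, and let $\partial$ denote differentiation in $v$. The conditional risk and conditional score are
$$
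L_g(v,x)=\mathbb E[\ell(v,g;Z)\mid X=x],\qquad m_g(v,x)=\mathbb E[\partial\ell(v,g;Z)\mid X=x].
$$
We keep the conventions implicit in [10]. Functions are measurable, the variables whose conditional expectations appear in the definitions are integrable, and $\partial$ commutes with $\mathbb E[\,\cdot\mid X]$.

Fix a model $\theta:\mathcal X\to\mathbb R$ and an exponent $p\in[1,\infty]$. The operator $\Pi=\mathbb E[\,\cdot\mid\theta(X)]$ preserves order and is a contraction of $L^p$. For $\varphi:\mathcal X\to\mathbb R$, put
$$
s(\varphi,g)=m_g(\varphi(X),X),\qquad S(\varphi,g)=\Pi\,s(\varphi,g).
$$
The conditioning in $S$ is always on $\theta(X)$, whatever $\varphi$ is.

**Definition 2.1 (Calibration error).** $\mathrm{Cal}_p(\theta,g)=\|S(\theta,g)\|_p$.

**Definition 2.2 (Nuisance error).** Let $s_t=s(\varphi,h+t(g-h))$. If $t\mapsto s_t$ is almost surely twice differentiable on $[0,1]$, we define
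$$
\mathrm{err}_p(g,h;\varphi)=\sup_{0\le t\le1}\|\ddot s_t\|_p\in[0,\infty].
$$

Derivatives in $t$ are Gateaux derivatives in the direction $g-h$, which we also write with $D_g$. So the differentiability hypotheses of [10] ensure that the error terms in our theorems are defined.

The quantity $\mathrm{Cal}_2$ is the calibration error of [10]. The quantity $\mathrm{err}_2$ is at most their error term, whose supremum runs over all pointwise mixtures of $g$ and $h$. Our bounds at $p=2$ therefore imply theirs.

## 3 The Bound for Universally Orthogonal Losses

We begin with losses that are orthogonal at every prediction, such as the doubly robust squared loss for treatment effects.

**Definition 3.1 (Universal orthogonality [2, 10]).** A loss with true nuisance $g_0$ is *universally orthogonal* if $D_g\,s(\varphi,g_0)(g-g_0)=0$ for all $\varphi$ and $g$.

**Theorem 3.2.** *If $\ell$ is universally orthogonal and $\mathrm{err}_p(g,g_0;\theta)$ is defined, then*
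$$
\mathrm{Cal}_p(\theta,g_0)\le\tfrac12\,\mathrm{err}_p(g,g_0;\theta)+\mathrm{Cal}_p(\theta,g).
$$

At $p=2$ this gives Theorem 3.3 of [10]. The proof is in Appendix A.1.

### 3.1 Sample Splitting

Suppose $m_g(v,x)=v-\mathbb E[\chi(g;Z)\mid X=x]$ for a pseudo-outcome $\chi$. Then $\mathrm{Cal}_p(\theta,g)$ is the ordinary calibration error of $\theta$ for the label $\chi(g;Z)$, and $\mathrm{err}_p$ does not depend on its last argument.

Given $2n$ i.i.d. observations, the algorithm of [10] fits $\hat g$ on the first $n$. It then obtains $\hat\theta$ by running any calibration procedure on the remaining pairs $(X_i,\chi(\hat g;Z_i))$.

**Corollary 3.3** (Theorem 3.5 of [10] for $p=2$). *Let $\ell$ be universally orthogonal and of this form. Suppose that:*

1. *$\mathrm{err}_p(\hat g,g_0;\theta)\le r_1$ with probability at least $1-\delta_1$;*
2. *for each fixed $g$, the second stage run with $g$ achieves $\mathrm{Cal}_p(\hat\theta,g)\le r_2(g)$ with probability at least $1-\delta_2$.*

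*Then $\mathrm{Cal}_p(\hat\theta,g_0)\le\frac12r_1+r_2(\hat g)$ with probability at least $1-\delta_1-\delta_2$.*

## 4 The Bound for Conditionally Orthogonal Losses

For targets such as quantiles, orthogonality is assumed only at the ideally recalibrated prediction. Start from a loss $\tilde\ell$ with true nuisance $\eta_0$. For $g=(\eta,\zeta)$, let
$$
\ell(v,g;z)=\tilde\ell(v,\eta;z)-v\cdot\mathrm{Corr}(g;z),
\qquad\text{where }\ \mathbb E[\mathrm{Corr}((\eta_0,\zeta);Z)\mid X]=0\ \text{ for all }\zeta.
$$
The correction has conditional mean zero at $\eta_0$, so $L_{(\eta_0,\zeta)}$ and $m_{(\eta_0,\zeta)}$ do not depend on $\zeta$. We may therefore write $\mathrm{Cal}_p(\theta,\eta_0)$ for the true calibration error, and define the *calibration function*
$$
\gamma(x)=\arg\min_v\ \mathbb E[\ell(v,(\eta_0,\zeta);Z)\mid\theta(X)=\theta(x)].
$$
This is $\gamma^*_\theta$ in [10]. Note that $\gamma(X)$ is a function of $\theta(X)$.

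**Definition 4.1 (Conditional orthogonality [10]).** The loss $\ell$ is *conditionally orthogonal* if for each $\theta$ there is a nuisance $g_\theta=(\eta_0,\zeta_\theta)$ with $D_g\,S(\gamma,g_\theta)(g-g_\theta)=0$ for all $g$.

The statements in [10] write this direction as $g-g_0$. The true nuisance there is $g_\theta$, and their proof uses $g-g_\theta$.

### 4.1 The General Bound

The next assumption combines Assumptions 3 and 4 of [10].

**Assumption 1.** There are constants $0<\alpha\le\beta$ such that $\alpha\le\partial^2L_g(v,x)\le\beta$ for all $v$ and $g$ and almost every $x$.

**Theorem 4.2.** *If $\ell$ is conditionally orthogonal, Assumption 1 holds, and $\mathrm{err}_p(g,g_\theta;\gamma)$ is defined, then*
$$
\mathrm{Cal}_p(\theta,\eta_0)\le\frac{\beta}{2\alpha}\,\mathrm{err}_p(g,g_\theta;\gamma)+\frac\beta\alpha\,\mathrm{Cal}_p(\theta,g).
$$

At $p=2$ this gives Theorem 4.5 of [10]. The proof is in Appendix A.2. Neither constant can be lowered.

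**Example 4.3 (Equality).** Let $X$ be constant, and take $\eta\in[0,1]$, $\eta_0=0$ and $\mathrm{Corr}=0$. For $a,b\ge0$, let
$$
\ell(v,\eta)=\tfrac12\big(\beta-(\beta-\alpha)\eta\big)v^2-b\eta^2v .
$$
Assumption 1 holds and $\gamma=0$. The score at $\gamma$ is $-b\eta^2$, so the loss is conditionally orthogonal. For the estimate $\eta=1$ and the model $\theta=(a+b)/\alpha$,
$$
\mathrm{Cal}_p(\theta,g)=a,\qquad \tfrac12\,\mathrm{err}_p(g,g_\theta;\gamma)=b,\qquad \mathrm{Cal}_p(\theta,\eta_0)=\frac\beta\alpha(a+b).
$$

Beyond the first-order condition for $\gamma$, our proof uses curvature only to compare the increments of two scores. For quantiles, these increments can be compared directly.

Let $A$ be a binary treatment that is ignorable given $X$, with propensity $\pi_0>0$, and let $\eta_0=1/\pi_0$. For the quantile of $Y(1)$ at level $Q\in(0,1)$, the corrected pinball loss of [3, 10] has score
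$$
\partial\ell(v,g;Z)=A\,\eta(X)\big(\mathbf 1\{Y\le v\}-\zeta(X)\big)+\zeta(X)-Q .
$$
This is bounded in $v$, so Assumption 1 cannot hold on all of $\mathbb R$. Suppose only that $F(v\mid x)=\mathbb P(Y(1)\le v\mid X=x)$ is continuous in $v$. Let $\gamma(X)$ be a conditional $Q$-quantile of $Y(1)$ given $\theta(X)$, and let $\zeta_\theta(x)=F(\gamma(x)\mid x)$.

**Proposition 4.4.** *If $\pi_0\eta\ge c>0$, then*
$$
\mathrm{Cal}_p(\theta,\eta_0)\le\frac1c\Big(\big\|\pi_0(\eta-\eta_0)(\zeta-\zeta_\theta)\big\|_p+\mathrm{Cal}_p(\theta,g)\Big).
$$

This removes the upper and lower density bounds from Example 4.6 of [10]. The proof is in Appendix C.

### 4.2 Sample Splitting

The second stage of the algorithm now calibrates against the losses $\ell(\cdot,\hat g;Z_i)$ and returns $\hat\theta=\hat\tau\circ\theta$.

**Corollary 4.5.** *Let $\ell$ be conditionally orthogonal and satisfy Assumption 1. Suppose that $\mathrm{err}_p(\hat g,g_\theta;\gamma)\le r_1$ with probability at least $1-\delta_1$, that condition 2 of Corollary 3.3 holds, and that $\hat\tau$ is almost surely a Borel injection. Then, with probability at least $1-\delta_1-\delta_2$,*
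$$
\mathrm{Cal}_p(\hat\theta,\eta_0)\le\frac\beta\alpha\Big(\tfrac12r_1+r_2(\hat g)\Big).
$$

Theorem 4.8 of [10] is printed without the factor $\beta/\alpha$, although it is deduced from their Theorem 4.5, which contains it. The factor is necessary. In Example 4.3, let the first stage always return $\eta=1$, and let the second translate $\theta$ to $(a+b)/\alpha$. Then $r_1=2b$ and $r_2=a$ are valid rates, and the bound above holds with equality.

## 5 Conclusion

The reduction of causal calibration to ordinary calibration rests on one Taylor estimate, applied at a prediction where the loss is orthogonal. For universally orthogonal losses, that prediction is $\theta$ itself. For conditionally orthogonal losses it is $\gamma$, and passing from $\gamma$ to $\theta$ costs the ratio of the two scores' increments. That ratio is $\beta/\alpha$ in the worst case, but Proposition 4.4 shows that it can be bounded even when the condition number is infinite.

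## References

[1] V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal* 21(1), 2018.

[2] D. J. Foster and V. Syrgkanis. Orthogonal statistical learning. *Annals of Statistics* 51(3), 2023.

[3] N. Kallus, X. Mao and M. Uehara. Localized debiased machine learning: efficient inference on quantile treatment effects and beyond. *Journal of Machine Learning Research* 25, 2024.

[4] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[5] G. Noarov and A. Roth. The statistical scope of multicalibration. *ICML*, 2023.

[6] W. Rudin. *Real and Complex Analysis*, third edition. McGraw-Hill, 1987.

[7] L. van der Laan and A. Alaa. Generalized Venn and Venn-Abers calibration with applications in conformal prediction. *ICML*, 2025. arXiv:2502.05676.

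[8] L. van der Laan and N. Kallus. Bellman calibration for $V$-learning in offline reinforcement learning. arXiv:2512.23694.

[9] L. van der Laan, E. Ulloa-Pérez, M. Carone and A. Luedtke. Causal isotonic calibration for heterogeneous treatment effects. *ICML*, 2023. arXiv:2302.14011.

[10] J. Whitehouse, C. Jung, V. Syrgkanis, B. Wilder and Z. S. Wu. Orthogonal causal calibration. arXiv:2406.01933. Extended abstract in *COLT*, PMLR 291:5712–5713, 2025.

## Appendix A. Proofs of the Error Bounds

Both theorems use the following form of Taylor's formula.

**Lemma A.1.** *In the notation of Definition 2.2, suppose that either $s_t$ or $\Pi s_t$ has derivative zero at $t=0$. Then*
$$
\|S(\varphi,g)-S(\varphi,h)\|_p\le\tfrac12\,\mathrm{err}_p(g,h;\varphi).
$$

*Proof.* We may assume that $M=\mathrm{err}_p(g,h;\varphi)$ is finite. Taylor's formula gives
$$
s_t-s_0-t\dot s_0=\int_0^t(t-u)\,\ddot s_u\,du .
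$$
By Minkowski's integral inequality and the contractivity of $\Pi$,
$$
\|\Pi s_t-\Pi s_0-t\,\Pi\dot s_0\|_p\le Mt^2/2. \tag{1}
$$
Dividing by $t$ and letting $t\downarrow0$ identifies $\Pi\dot s_0$ as the derivative of $\Pi s_t$ at $0$. So $\Pi\dot s_0=0$ under either hypothesis. Now set $t=1$. ∎

*Remark (regularity).* No continuity of $\ddot s$ is needed. Since $\mathbb E\int_0^1|\ddot s_u|\,du\le M$, the path $\ddot s$ is almost surely integrable. An everywhere differentiable function with integrable derivative is the integral of that derivative [6, Theorem 7.21], which justifies Taylor's formula. The formula at $t=1$ also shows that $\dot s_0$ is integrable. If Gateaux derivatives are instead understood in $L^p$ norm, (1) follows by applying the scalar Taylor theorem after pairing with a norming functional.

### A.1 Universal Orthogonality

*Proof of Theorem 3.2.* By the triangle inequality and Lemma A.1 with $(\varphi,h)=(\theta,g_0)$,
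$$
\|S(\theta,g_0)\|_p\le\|S(\theta,g)-S(\theta,g_0)\|_p+\|S(\theta,g)\|_p\le\tfrac12\,\mathrm{err}_p(g,g_0;\theta)+\mathrm{Cal}_p(\theta,g).\qquad∎
$$

### A.2 Conditional Orthogonality

*Proof of Theorem 4.2.* The first-order condition for $\gamma$ is $S(\gamma,g_\theta)=0$. Indeed, minimality and $\partial^2L\le\beta$ give $0\le u\,S(\gamma,g_\theta)+\beta u^2/2$ almost surely for all rational $u$. Lemma A.1 with $(\varphi,h)=(\gamma,g_\theta)$ therefore gives
$$
\|S(\gamma,g)\|_p\le\tfrac12\,\mathrm{err}_p(g,g_\theta;\gamma). \tag{2}
$$

Let $\Delta=\theta(X)-\gamma(X)$. Set $\sigma=1$ where $\Delta\ge0$ and $\sigma=-1$ elsewhere. For any nuisance $h$, Assumption 1 and the mean value theorem give
$$
\alpha|\Delta|\le\sigma\,\big(s(\theta,h)-s(\gamma,h)\big)\le\beta|\Delta|.
$$
Both $\Delta$ and $\sigma$ are functions of $\theta(X)$, so applying $\Pi$ gives the same inequalities with $S$ in place of $s$. Use the upper one at $h=g_\theta$, where $S(\gamma,g_\theta)=0$, and the lower one at $h=g$:
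$$
|S(\theta,g_\theta)|\le\beta|\Delta|\le\frac\beta\alpha\,\big|S(\theta,g)-S(\gamma,g)\big|.
$$
Take $L^p$ norms, and apply the triangle inequality and (2). ∎

## Appendix B. Proofs of the Sample Splitting Guarantees

*Proof of Corollaries 3.3 and 4.5.* Conditioning on the first half of the sample fixes $\hat g$ and leaves the second half i.i.d. Hence $\mathrm{Cal}_p(\hat\theta,\hat g)\le r_2(\hat g)$ with probability at least $1-\delta_2$. By a union bound, this and the first-stage bound hold together with probability at least $1-\delta_1-\delta_2$. Fix a sample for which both hold.

For Corollary 3.3, apply Theorem 3.2 to $(\hat\theta,\hat g)$, recalling that the error term does not depend on the model.

For Corollary 4.5, a Borel injection $\mathbb R\to\mathbb R$ maps Borel sets to Borel sets [4, Theorem 15.1]. So $\hat\theta(X)$ and $\theta(X)$ generate the same $\sigma$-field, and the same $\Pi$, $\gamma$ and $g_\theta$ serve for both models. Apply Theorem 4.2 to $(\hat\theta,\hat g)$. ∎

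## Appendix C. Proof of the Quantile Bound

*Proof of Proposition 4.4.* Put $w=\pi_0\eta$. By ignorability,
$$
m_g(v,x)=w(x)\big(F(v\mid x)-\zeta(x)\big)+\zeta(x)-Q .
$$
Continuity of $F$ gives $\Pi\zeta_\theta=Q$. With $D=F(\theta(X)\mid X)-F(\gamma(X)\mid X)$, it follows that
$$
S(\theta,g_\theta)=\Pi D,\qquad S(\theta,g)-S(\gamma,g)=\Pi(wD),\qquad S(\gamma,g)=\Pi\big[(w-1)(\zeta_\theta-\zeta)\big].
$$
Let $\sigma$ be as in Appendix A.2. Monotonicity of $F$ gives $\sigma D\ge0$, so
$$
c\,|S(\theta,g_\theta)|=c\,\Pi(\sigma D)\le\Pi(\sigma wD)=|S(\theta,g)-S(\gamma,g)|.
$$
Take $L^p$ norms, and use the contractivity of $\Pi$ and the identity $w-1=\pi_0(\eta-\eta_0)$. ∎
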